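# How Suboptimal Is the Nonparametric Greedy Policy? A Sharp Exponent for Smooth Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Policy Evaluation, Imitation Learning, Nonparametric Methods, Sample Complexity.

## Summary

The nonparametric policy of Castellano et al. (2025a) retrieves a nearby demonstrated state at every step and copies its action. Its guarantees are linear in the distance to the data, so they call for about $\varepsilon^{-d}$ demonstrations in dimension $d$. We determine how many the policy needs when dynamics and rewards are smooth but the expert may be discontinuous. The answer depends on how fast the dynamics can *contract*. Retrieving only once is better by a polynomial factor, and is minimax optimal up to logarithms.

## Contribution(s)

i) Copying optimal actions from states within distance $h$ costs $O(h^\alpha)$ on average, up to logarithms, for an explicit $\alpha>1$.
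**Context:** Existing bounds for this policy are linear in $h$ (Castellano et al., 2025a;b; Pan et al., 2026). We need neither a continuous expert nor a margin condition.

ii) In dimension $d\ge3$, one fixed MDP makes the exponent $\alpha$ exact for the greedy policy and for every approximate nearest-neighbor rule.
**Context:** Degraded exponents in imitation are usually caused by expansion (Maran et al., 2023). Here the expansion can be arbitrarily weak.

iii) Replaying a single demonstration attains the optimal exponent, with a certificate computed from the stored values.
**Context:** The same exponent appears in model-based max-plus approximation (Gaubert et al., 2011). Our certificate needs no model or gradients.

## Abstract

Consider a deterministic MDP with discount $\gamma$, whose dynamics and rewards have Lipschitz derivatives in the state. Suppose the singular values of the state Jacobian lie in $[\sigma,L_f]$, with $0<\sigma\le1$ and $\gamma L_f^2<1$. We show that the nonparametric greedy policy built from $n$ random expert demonstrations has expected suboptimality $\tilde O(n^{-\alpha/d})$, where

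$$\alpha=\frac{2\log(\gamma\sigma)}{\log(\gamma\sigma^2)}\in(1,2].$$

For $d\geq3$ this exponent cannot be improved. Replaying the nearest demonstration attains $\tilde O(n^{-2/d})$, and no learner has a better exponent. Both results extend to Hölder derivatives, again with sharp exponents.

## 1 Introduction

Castellano et al. (2025a) turn expert triplets $(s_i,a_i,Q_i)$ into a Lipschitz lower bound on the optimal value and act greedily with respect to it. They observe that the policy reaches its target well before their certificate says so. This raises a question: *what is the true order of its suboptimality?*

When the optimal policy and $Q^\star$ are smooth, an error $h$ in the retrieved state costs $O(h^2)$ per step. Smooth problems, however, often have discontinuous optimal policies. Near a switching surface the retrieved state may lie on the wrong side, at a cost of order $h$. A random initial state is rarely that close to a switching surface. Later states are not protected in this way, since deterministic feedback can send a whole region of initial states to a single point.

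We resolve this without tracking the distribution of later states. If a nearly optimal trajectory passes close to a kink of $V^\star$, then the kink is already visible from its initial state, at a scale enlarged by the intervening contraction. This reduces the problem to one estimate at time zero.

**Contributions:** Section 6 compares the following results with earlier work.

- *Policy evaluation:* a pointwise bound in terms of the curvature of $V^\star$ around the initial state (Theorem 3.4).
- *The exact exponent:* upper and lower bounds that match up to logarithms (Theorems 3.5 and 3.6).
- *Certified replay:* an algorithm with the optimal exponent (Theorems 4.1 and 4.2).

## 2 Problem setup

States lie in $\mathbb R^d$ with the Euclidean norm, and actions lie in a compact metric space $\mathcal A$. The transition map $f$ and reward $r$ are continuous, $r$ is bounded, and $\gamma\in(0,1)$. Optimal action sequences then exist from every state. Policies are taken to be measurable. Define the one-step regret $\mathrm{reg}(s,a)\triangleq V^\star(s)-Q^\star(s,a)$. Along any trajectory, telescoping gives

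$$V^\star(s_0)-\sum_{t\ge0}\gamma^t r(s_t,a_t)=\sum_{t\ge0}\gamma^t\,\mathrm{reg}(s_t,a_t).\tag{1}$$

**Additional assumptions** Fix $p\in(1,2]$. The main case is $p=2$.

**Assumption 2.1** (Smoothness in the state). For all $s,v,a$, we have $\|D_sf(s,a)\|\le L_f$, $\|\nabla_sr(s,a)\|\le L_r$, and

$$\|f(s+v,a)-f(s,a)-D_sf(s,a)v\|\le M_f\|v\|^p,$$
$$|r(s+v,a)-r(s,a)-\nabla_sr(s,a)\cdot v|\le M_r\|v\|^p.$$

Moreover, $\gamma L_f^p<1$.

The last condition implies the usual one, $\gamma L_f<1$. Conversely, an MDP with $\gamma L_f<1$ and bounded first and second state derivatives satisfies the assumption for some $p>1$.

**Assumption 2.2** (Bounded contraction). All singular values of $D_sf(s,a)$ are at least $\sigma\in(0,1]$.

**Assumption 2.3** (Expert data). A compact convex set $\mathcal S$ with nonempty interior satisfies $f(\mathcal S,a)\subset\mathcal S$ for every $a$. The initial distribution $\rho$ is supported on $\mathcal S$, with density bounded above and away from zero there. An optimal policy $\pi^\star$ is run for $H\ge1$ steps from independent states $X_1,\dots,X_n\sim\rho$, where $n\ge2$. The visited states form the set $\mathcal D$, and each is stored with its action and optimal value.

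We measure performance by

$$\mathrm{Loss}(\pi)\triangleq\mathbb E_{s\sim\rho}\big[V^\star(s)-V^\pi(s)\big].$$

Positive constants $c,C$ may change between occurrences. They depend on the MDP, $\rho$ and the constant $\kappa$ below, but not on $n$, $H$ or the scales $h,\delta$. The notation $\tilde O$ hides logarithmic factors, and $\asymp$ denotes equality up to constant factors.

**Bounds on the optimal value functions** Let

$$L_0\triangleq\frac{L_r}{1-\gamma L_f},\qquad M\triangleq\frac{M_r+\gamma L_0M_f}{1-\gamma L_f^p}.$$

The following is the standard semiconvexity estimate of optimal control (Cannarsa & Sinestrari, 2004).

**Proposition 2.4.** *Let $q(s)$ be the return of a fixed action sequence started at $s$. Then $q$ is $L_0$-Lipschitz, and for each $s$ there is a vector $\xi$ such that*

$$|q(s+v)-q(s)-\xi\cdot v|\le M\|v\|^p\quad\forall v.\tag{2}$$

*Hence $V^\star$ and $Q^\star(\cdot,a)$ are $L_0$-Lipschitz. If the sequence is optimal from $s$, then*

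$$V^\star(s+v)\ge V^\star(s)+\xi\cdot v-M\|v\|^p\quad\forall v.\tag{3}$$

*Proof.* See Supplementary Material A.1. □

## 3 Nonparametric policies

Our results use only one property of the greedy policy.

**Definition 3.1** (Retrieval policy). A retrieval policy with constant $\kappa\ge1$ plays $\pi(s)=\pi^\star(\hat s)$, where $\hat s\in\mathcal D$ satisfies $\|s-\hat s\|\le\kappa\operatorname{dist}(s,\mathcal D)$.

The policy of Castellano et al. (2025a) chooses $\hat s\in\mathcal D$ to maximize $V^\star(\hat s)-L\|s-\hat s\|$. Comparing with a nearest state $s'\in\mathcal D$ gives

$$L\|s-\hat s\|-L\|s-s'\|\le V^\star(\hat s)-V^\star(s')\le L_0\big(\|s-\hat s\|+\|s-s'\|\big).$$

For any $L>L_0$, it is therefore a retrieval policy with $\kappa=(L+L_0)/(L-L_0)$. The nearest-neighbor rule in any fixed norm is also a retrieval policy.

**Policy evaluation** We measure how far $V^\star$ bends upward near a state.

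**Definition 3.2** (Curvature at scale $\delta$).

$$\Theta(s,\delta)\triangleq\max_{\|v\|\le\delta}\big\{V^\star(s+v)+V^\star(s-v)-2V^\star(s)\big\}+4M\delta^p.$$

Near a kink, $\Theta$ is of order $\delta$. The next proposition shows that it is small on average, that it controls the cost of copying an action, and that its discounted value grows only when regret is incurred.

**Proposition 3.3.** *Under Assumption 2.1, the following hold for all $\delta>0$.*

*i) $\mathbb E_{s\sim\rho}\,\Theta(s,\delta)\le C\delta^p$.*

*ii) If $a$ is optimal at some state within distance $h$ of $s$, where $0<h\le\delta/2$, then*

$$\mathrm{reg}(s,a)\le\frac{2h}{\delta}\,\Theta(s,\delta).$$

*iii) If Assumption 2.2 also holds, then for every $s$ and $a$,*

$$\gamma\,\Theta\big(f(s,a),\sigma\delta\big)\le\Theta(s,\delta)+2\,\mathrm{reg}(s,a).$$

*Proof.* See Supplementary Material A.2. □

Parts (ii) and (iii) form a loop: curvature permits regret, and regret permits more curvature. The factor $h/\delta$ keeps the gain of this loop bounded if the initial scale is large enough.

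**Theorem 3.4** (Policy evaluation). *Let Assumptions 2.1 and 2.2 hold. Consider any trajectory in which each $a_t$ is optimal at some state within distance $h>0$ of $s_t$. For every integer $T\ge1$,*

$$V^\star(s_0)-\sum_{t\ge0}\gamma^tr(s_t,a_t)\;\le\;\Theta\Big(s_0,\;4h\sum_{t<T}\sigma^{-t}\Big)+\frac{2L_0h\,\gamma^T}{1-\gamma}.$$

*Proof.* See Supplementary Material A.3. □

The nearby states may be chosen adversarially. The theorem thus also covers an optimal controller with bounded measurement errors.

**On suboptimality and guarantees** For $\sigma<1$, the two terms average to about $h^p\sigma^{-pT}$ and $h\gamma^T$. Balancing them gives $h^\alpha$, where

$$\boxed{\;\alpha\triangleq\frac{p\log(\gamma\sigma)}{\log(\gamma\sigma^p)}=1+\frac{(p-1)\log\gamma}{\log(\gamma\sigma^p)}\in(1,p].\;}\tag{4}$$

**Theorem 3.5** (Rate). *Under Assumptions 2.1–2.3, if $\sigma<1$, every retrieval policy satisfies*

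$$\mathbb E\,\mathrm{Loss}(\pi)\le C\left(\frac{\log n}{n}\right)^{\alpha/d}.$$

*If $\sigma=1$, then $\alpha=p$ and the bound holds with an extra factor $(\log n)^p$.*

*Proof.* See Supplementary Material A.4. □

This proof treats retrieval errors as adversarial and relies only on the first state of each demonstration for coverage. One might expect the actual policy to do better, particularly since contraction packs the later data more densely. In general it does not.

**Theorem 3.6** (Sharpness). *Fix $d\ge3$, $p\in(1,2]$, $\gamma,\sigma\in(0,1)$, and $L_f>1$ with $\gamma L_f^p<1$. There is one MDP satisfying Assumptions 2.1–2.3 with these parameters for which the following holds. For each $\kappa\ge1$, all sufficiently large $n$, and $H\ge C\log n$, every retrieval policy with constant $\kappa$ satisfies*

$$\mathbb E\,\mathrm{Loss}(\pi)\ge c\,n^{-\alpha/d}(\log n)^{-2d-3}.$$

*This holds whichever optimal policy supplies the data. For $p=2$, the dynamics and reward are $C^\infty$ in the state.*

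*Proof.* See Supplementary Material A.5. □

Since $\alpha\to1$ as $\sigma\to0$, smoothness without Assumption 2.2 cannot improve the exponent of the Lipschitz analysis. Sharpness for $\sigma=1$ follows from Theorem 4.2 below.

## 4 Algorithm

The gap between $\alpha$ and $p$ comes from retrieving again at later steps. The *replay controller* $\pi_{\rm rep}$ retrieves once. It finds the demonstration whose first state $X$ is nearest to the initial state $s$, executes its $H$ actions, and acts arbitrarily afterward. Truncation costs at most $\varepsilon_H\triangleq2\gamma^H\sup|r|/(1-\gamma)$.

To certify this controller, define the linear program

$$\overline V(s)\triangleq\min\Big\{\sum_i\theta_i\big(V^\star(X_i)+M\|X_i-s\|^p\big):\ \theta_i\ge0,\ \sum_i\theta_i=1,\ \sum_i\theta_iX_i=s\Big\},$$

with value $+\infty$ if it is infeasible. It bounds $V^\star$ from above. The return of the replayed actions is nearly affine around $X$, so an *upper* bound at the reflected point $2X-s$ yields a *lower* bound at $s$. This leads to

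$$\mathrm{Gap}(s)\triangleq\min\Big\{2L_0\|s-X\|,\ \ \overline V(s)+\overline V(2X-s)-2V^\star(X)+2M\|s-X\|^p\Big\}.\tag{5}$$

Computing it requires only the stored data and the constants $L_0,M,p$.

> **Algorithm 1: Certified replay**
>
> **Input:** $L_0,M,p,H$, a target $\varepsilon>0$, and a level $\beta\in(0,1)$.
>
> **For** $j=1,2,\dots$:
> 1. Extend the dataset to $2^j$ demonstrations with initial states drawn from $\rho$.
> 2. Draw $m_j=\lceil\beta^{-1}\log(2^j/\beta)\rceil$ fresh states from $\rho$, without calling the expert.
> 3. If $\mathrm{Gap}\le\varepsilon$ at all of them, return $\pi_{\rm rep}$.

The stopping test is adapted from Theorem 4.1(i) of Castellano et al. (2025a).

**Guarantees** Assumption 2.2 is not needed here.

**Theorem 4.1** (Certified replay). *Under Assumptions 2.1 and 2.3:*

*i) $V^\star(s)-V^{\pi_{\rm rep}}(s)\le\mathrm{Gap}(s)+\varepsilon_H$ for every $s\in\mathcal S$.*

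*ii) $\mathbb E\,\mathbb E_{s\sim\rho}\,\mathrm{Gap}(s)\le C(\log n/n)^{p/d}$.*

*iii) For fixed $\beta$, with probability at least $1-2\beta$, Algorithm 1 stops after $\tilde O(\varepsilon^{-d/p})$ demonstrations, and its output loses at most $\varepsilon+\varepsilon_H$ on a set of initial states of $\rho$-measure at least $1-\beta$.*

*Proof.* See Supplementary Material A.6. □

For comparison, the surrogate gap $V_{\rm ub}-V_{\rm lb}$ of Castellano et al. (2025a) is at least $2(L-L_0)\operatorname{dist}(s,\mathcal D)$. When $L>L_0$, bringing it below $\varepsilon$ on half of the initial distribution takes $\Omega(\varepsilon^{-d})$ stored states on every instance. For $p=2$, the certificate (5) halves this exponent.

**Theorem 4.2** (Optimality). *Let $\mathcal S=[-1,1]^d$ with $\rho$ uniform, $\mathcal A=[-1,1]$, and $f(s,a)=\sigma s$ with $\sigma\in(0,1]$. Consider any learner that maps $n$ demonstrations to a controller, possibly randomized and history dependent. There is a reward with $\sup|r|,L_r,M_r\le1$ on which its expected loss is at least $c\,n^{-p/d}$, where $c$ depends only on $d,p,\sigma$.*

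*Proof.* See Supplementary Material A.7. □

## 5 Examples

We illustrate the results analytically and report no simulations.

**Sampled differential equations** Let $\dot s=F(s,a)$ be sampled with period $\Delta t$, where $F$ and the reward have bounded first and second state derivatives. Suppose the symmetric part of $D_sF$ has eigenvalues in $[-\mu,\mu']$, with $\mu,\mu'\ge0$, and the discount rate is $\nu>2\mu'$. Assumptions 2.1 and 2.2 then hold with $p=2$, $\gamma=e^{-\nu\Delta t}$ and $\sigma=e^{-\mu\Delta t}$. The sampling period cancels in (4):

$$\alpha=\frac{2\nu+2\mu}{\nu+2\mu}.$$

The table lists the number of demonstrations sufficient for loss $\varepsilon$, up to logarithms.

| Contraction rate | Lipschitz analysis | Greedy policy | Replay |
|---|---|---|---|
| $\mu=0$ | $\varepsilon^{-d}$ | $\varepsilon^{-d/2}$ | $\varepsilon^{-d/2}$ |
| $\mu=\nu/2$ | $\varepsilon^{-d}$ | $\varepsilon^{-2d/3}$ | $\varepsilon^{-d/2}$ |
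| $\mu=\nu$ | $\varepsilon^{-d}$ | $\varepsilon^{-3d/4}$ | $\varepsilon^{-d/2}$ |

**Why contraction hurts** On $[-1,1]$, take $f(s,a)=\sigma s$ and $r(s,a)=as$ with $a\in[-1,1]$. The expert switches sign at the origin. Once $\sigma^T<h$, every trajectory is close enough to the origin for the wrong sign to be retrieved. From a typical initial state, this costs about $h\gamma^T\asymp h^{1+\log\gamma/\log\sigma}$. That is much larger than $h^2$ when $\sigma<\gamma$.

The instance of Theorem 3.6 adds two coordinates to this example. A clock delays the sign decision, so that the expert is willing to steer very close to the switching surface. A reset coordinate places the later demonstration states on a hyperplane, which the imitator narrowly misses.

## 6 Related Work

**Nonparametric Policies with Lipschitz Certificates.** The policy studied here is due to Castellano et al. (2025a). Castellano et al. (2025b) adapt it to constrained MPC and prove its evaluation inequality when $\gamma L_f<1$. Pan et al. (2026) allow finite-horizon, non-expert data and name the tightening of their covering bound as future work. All three require a covering radius proportional to the target error. For optimal experts, we obtain a better exponent by assuming smoothness and averaging over initial states. Our proofs do not rely on their evaluation inequalities.

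**Fast Rates and Regularity of Value Functions.** Farahmand (2011) and Hu et al. (2021) derive superlinear regret bounds by assuming that near-ties between actions have small probability. In the example above, visited states concentrate at a tie. Semiconvexity, and the propagation of regularity along exactly optimal trajectories, are classical (Cannarsa & Sinestrari, 2004; Cannarsa & Frankowska, 2014). Proposition 3.3(iii) is a finite-scale form of that idea for suboptimal actions. The rate $n^{-2/d}$ and the use of convex interpolation are familiar from the approximation of convex and semiconvex functions (Gaubert et al., 2011). To our knowledge, Theorem 3.4, the exponent (4) and its sharpness are new.

**Imitation Learning.** Maran et al. (2023) show how expansion leads to Hölder guarantees for Lipschitz policies. Simchowitz et al. (2025) prove that errors can compound exponentially even for stable systems. Zhang et al. (2025) show that executing chunks of actions prevents this when the open-loop system is stable. Theorems 3.6 and 4.1 identify a different benefit of committing to an action sequence. In our setting the retrieval error stays uniformly small, and commitment improves the exponent in $n$ because the copied sequence is optimal.

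## 7 Conclusion

For smooth deterministic MDPs with bounded contraction, the nonparametric greedy policy is polynomially better than its Lipschitz certificate. In dimension at least three, its worst-case exponent is given by (4). Replaying one demonstration removes the dependence on contraction and attains the minimax exponent.

The rates require an exactly optimal expert and a full-dimensional initial distribution. They therefore do not directly cover the experiments of Castellano et al. (2025a), whose initial states lie on a sphere. We leave open the sharp exponent for $d\le2$ when $\sigma<1$, and whether some other stationary policy built from the same triplets can match replay.

## References

P. Cannarsa and H. Frankowska. From pointwise to local regularity for solutions of Hamilton–Jacobi equations. *Calculus of Variations and Partial Differential Equations*, 49, 2014.

P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

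A. Castellano, S. Rezaei, J. Markowitz, and E. Mallada. Nonparametric policy improvement in continuous action spaces via expert demonstrations. In *Reinforcement Learning Conference*, 2025a.

A. Castellano, S. Pan, and E. Mallada. Data-driven acceleration of MPC with guarantees. arXiv:2511.13588, 2025b.

A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. In *Advances in Neural Information Processing Systems*, 2011.

S. Gaubert, W. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms. In *IEEE Conference on Decision and Control*, 2011.

Y. Hu, N. Kallus, and M. Uehara. Fast rates for the regret of offline reinforcement learning. In *Conference on Learning Theory*, 2021.

D. Maran, A. M. Metelli, and M. Restelli. Tight performance guarantees of imitator policies with continuous actions. In *AAAI Conference on Artificial Intelligence*, 2023.

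S. Pan, A. Castellano, and E. Mallada. Data-driven MPC with adaptively sampled non-expert demonstrations: Performance guarantees and sample complexity. arXiv:2609.22828, 2026.

M. Simchowitz, D. Pfrommer, and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.

T. T. Zhang, D. Pfrommer, C. Pan, N. Matni, and M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061, 2025.

# Supplementary Materials

## A Proofs

Throughout, we write $V=V^\star$ and $\Delta_vV(s)=V(s+v)+V(s-v)-2V(s)$.

### A.1 Proof of Proposition 2.4

**Statement:** Open-loop returns are $L_0$-Lipschitz and satisfy (2), and $V$ satisfies (3).

*Proof.* The zero function is $L_0$-Lipschitz and satisfies (2). Suppose $q$ has both properties, and let $\tilde q(s)=r(s,a)+\gamma q(f(s,a))$. Its Lipschitz constant is at most $L_r+\gamma L_fL_0=L_0$.

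Put $G=D_sf(s,a)$. Replacing $f(s+v,a)$ by $f(s,a)+Gv$ changes $q$ by at most $L_0M_f\|v\|^p$. Applying (2) to $q$ at $f(s,a)$, we see that $\tilde q(s+v)-\tilde q(s)$ differs from a linear function of $v$ by at most

$$\big(M_r+\gamma L_0M_f+\gamma ML_f^p\big)\|v\|^p=M\|v\|^p.$$

By induction, all finite-horizon returns have both properties. They converge uniformly to the infinite-horizon return, and their vectors $\xi$ have norm at most $L_0$. Passing to a convergent subsequence of these vectors proves (2).

Finally, $V$ and $Q^\star(\cdot,a)$ are maxima of open-loop returns. If $q$ is optimal from $s$, then $V\ge q$ with equality at $s$, which gives (3). □

### A.2 Proof of Proposition 3.3

**Statement:** The curvature $\Theta$ satisfies (i), (ii) and (iii).

*Proof.* We first record two consequences of (3). If $s=\sum_i\theta_is_i$ is a convex combination, averaging (3) gives

$$V(s)\le\sum_i\theta_i\big(V(s_i)+M\|s_i-s\|^p\big).\tag{6}$$

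Applying (3) at $-v$ and using the definition of $\Theta$ gives

$$V(s+v)\le V(s)+\xi\cdot v+\Theta(s,\delta)-3M\delta^p\qquad\text{for }\|v\|\le\delta.\tag{7}$$

*i)* Let $z_j$ be $\sqrt d\,\delta$ times the $j$th coordinate vector. Any $v$ with $\|v\|\le\delta$ is a convex combination of the points $\pm z_j$. Apply (6) to $s+v$, and to $s-v$ with the reflected combination. Adding the results gives $\Delta_vV(s)\le\max_j\Delta_{z_j}V(s)+C\delta^p$. By (3), each function $\Delta_{z_j}V+2M\|z_j\|^p$ is nonnegative, so

$$\Theta(s,\delta)\le\sum_{j=1}^d\big(\Delta_{z_j}V(s)+2M\|z_j\|^p\big)+C\delta^p.$$

Choose a smooth, compactly supported $\psi\ge0$ that dominates the density of $\rho$. Since $V$ is bounded,

$$\int\psi\,\Delta_zV=\int V\,\Delta_z\psi\le C\min\{\|z\|^2,1\}\le C\|z\|^p.$$

Integrating the bound on $\Theta\ge0$ against $\psi$ proves (i).

*ii)* Let $a$ be optimal at $\hat s=s+e$, with $\|e\|\le h$. Let $\hat q$ be the return of a sequence that begins with $a$ and is optimal from $\hat s$. Denote its vector in (2) at $\hat s$ by $\hat\xi$, and let $\xi$ be a vector for (3) at $s$. For $\|w\|\le\delta/2$, using (3) at $\hat s$ and then at $s$ gives

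$$V(s+e+w)\ge V(s)+\xi\cdot e+\hat\xi\cdot w-M\|e\|^p-M\|w\|^p.$$

Here $\|e\|^p+\|w\|^p\le\delta^p$. Comparing with (7) at $v=e+w$ yields

$$(\hat\xi-\xi)\cdot w\le\Theta(s,\delta)-2M\delta^p.$$

Also, by (2) and (3),

$$Q^\star(s,a)\ge\hat q(s)\ge V(\hat s)-\hat\xi\cdot e-Mh^p\ge V(s)-(\hat\xi-\xi)\cdot e-2Mh^p.$$

Taking $w=\delta e/(2h)$, we obtain

$$\mathrm{reg}(s,a)\le\frac{2h}{\delta}\Theta(s,\delta)-4Mh\delta^{p-1}+2Mh^p\le\frac{2h}\delta\Theta(s,\delta).$$

*iii)* Let $s'=f(s,a)$ and $\|w\|\le\sigma\delta$. The vector $v=D_sf(s,a)^{-1}w$ has norm at most $\delta$. Playing $a$ at $s\pm v$ shows that

$$V(s\pm v)\ge r(s,a)\pm\nabla_sr(s,a)\cdot v+\gamma V(s'\pm w)-(M_r+\gamma L_0M_f)\delta^p.$$

Add the two inequalities and subtract $2V(s)=2r(s,a)+2\gamma V(s')+2\,\mathrm{reg}(s,a)$. This gives

$$\gamma\Delta_wV(s')\le\Delta_vV(s)+2\,\mathrm{reg}(s,a)+2(1-\gamma L_f^p)M\delta^p.$$

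Now maximize over $w$ and add $4\gamma\sigma^pM\delta^p$ to both sides. Since $\gamma\sigma^p\le\gamma L_f^p<1$, we have $2(1-\gamma L_f^p)+4\gamma\sigma^p\le4$, which proves (iii). □

### A.3 Proof of Theorem 3.4

**Statement:** With $\delta=4h\sum_{t<T}\sigma^{-t}$, the loss from $s_0$ is at most $\Theta(s_0,\delta)+2L_0h\gamma^T/(1-\gamma)$.

*Proof.* Define

$$P_t\triangleq\Theta(s_0,\delta)+2\sum_{i<t}\gamma^i\,\mathrm{reg}(s_i,a_i).$$

Iterating Proposition 3.3(iii) gives $\gamma^t\Theta(s_t,\sigma^t\delta)\le P_t$. For $t<T$ we have $\sigma^t\delta\ge4h$, so Proposition 3.3(ii) applies at scale $\sigma^t\delta$ and yields

$$P_{t+1}=P_t+2\gamma^t\,\mathrm{reg}(s_t,a_t)\le\Big(1+\frac{4h\sigma^{-t}}{\delta}\Big)P_t.$$

The fractions sum to one over $t<T$. Hence $P_T\le\exp(1)P_0\le3P_0$, and

$$\sum_{t<T}\gamma^t\,\mathrm{reg}(s_t,a_t)=\tfrac12(P_T-P_0)\le\Theta(s_0,\delta).$$

For $t\ge T$, Lipschitz continuity of $V$ and $Q^\star(\cdot,a_t)$ gives $\mathrm{reg}(s_t,a_t)\le2L_0h$. The claim follows from (1). □

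### A.4 Proof of Theorem 3.5

**Statement:** Every retrieval policy has expected loss at most $C(\log n/n)^{\alpha/d}$, times $(\log n)^p$ if $\sigma=1$.

*Proof.* The loss is bounded, so we may take $n$ large. Convexity of $\mathcal S$ gives $\rho(B(s,u))\ge cu^d$ for $s\in\mathcal S$ and $u\le1$. Take a $u$-net of $\mathcal S$ with at most $Cu^{-d}$ points. The probability that some ball of radius $u$ around a net point contains no $X_i$ is at most $Cu^{-d}\exp(-cnu^d)$. Therefore, with probability at least $1-n^{-2}$,

$$\text{every }s\in\mathcal S\text{ is within }h_n\triangleq C(\log n/n)^{1/d}\text{ of some }X_i.\tag{8}$$

The complementary event contributes $O(n^{-2})$ to the expected loss.

On (8), rollouts remain in $\mathcal S$ and satisfy the hypothesis of Theorem 3.4 with $h=\kappa h_n<1$. By Proposition 3.3(i),

$$\mathrm{Loss}(\pi)\le Ch^p\Big(\sum_{t<T}\sigma^{-t}\Big)^p+Ch\gamma^T.$$

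Choose $T=\lceil(p-1)\log h/\log(\gamma\sigma^p)\rceil$. Then $(\gamma\sigma^p)^T\asymp h^{p-1}$ and $h\gamma^T\asymp h^\alpha$. If $\sigma<1$, the first term is at most $Ch^p\sigma^{-pT}\asymp h\gamma^T$. If $\sigma=1$, it equals $Ch^pT^p$, and $T=O(\log n)$. □

### A.5 Proof of Theorem 3.6

**Statement:** On one fixed MDP, every retrieval policy has expected loss at least $cn^{-\alpha/d}(\log n)^{-2d-3}$.

*Proof.* **Step 1: the MDP.** Let $\mathcal S=[-1,1]^d$ with $\rho$ uniform. Call the first three coordinates $x,y,z$. The other coordinates never change.

Fix a small $\epsilon>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and positive exactly on $(-1,1)$. Define the clock map

$$g(z)=z+\chi(2z/\epsilon)\frac{z^2}{1-z},$$

with $g(z)=z$ for $|z|\ge\epsilon/2$. Then $g(z)\ge z$, and $1/g(z)=1/z-1$ on $(0,\epsilon/4]$.

Fix $m\ge1+4/\epsilon$. For integers $k\ge0$, define the windows

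$$W_k=\{z>0:|1/z-m-k|\le\tfrac14\}\subset(0,\epsilon/4].$$

Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $W_0$, and zero outside $\{z>0:|1/z-m|<\frac12\}$. For $z\in W_k$, the number $\phi(g^t(z))$ equals $1$ at $t=k$ and $0$ at every other $t\ge0$.

An action is $(u,v,b,I,J)\in[-\epsilon,\epsilon]^2\times[-1,1]\times\{0,1\}^2$. The MDP consists of two independent parts, whose rewards add. The first part is

$$x'=x+Iu\,\chi(x),\qquad r_1=-I(x+u)^2-(1-I)\chi(x/\epsilon).$$

The second part is

$$\begin{aligned}
J=0:&\quad y'=\sigma y,&&z'=g(z),&&r_2=b\,y\,\phi(z),\\
J=1:&\quad y'=\sigma y+v,&&z'=z+\epsilon\chi(z),&&r_2=-\tfrac1p|\sigma y+v|^p-\tfrac{2}{1-\gamma}\big(1-\chi(1+z/\epsilon)\big).
\end{aligned}$$

The state Jacobian is diagonal. Its $y$ entry is $\sigma$, and its other entries are $1+O(\epsilon)$, hence in $[\sigma,L_f]$ for small $\epsilon$. The maps of $x$ and $z$ are increasing and fix $\pm1$. Thus $\mathcal S$ is invariant once $\epsilon\le1-\sigma$. Multiply the reward by a smooth, compactly supported cutoff equal to $1$ on $\mathcal S$. Assumptions 2.1 and 2.2 now hold, and nothing changes on $\mathcal S$.

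**Step 2: the expert.** Every optimal policy has the following three properties.

*(E1) If $|x|<\epsilon$, it plays $I=1$ and $u=-x$. After any expert step, either $x=0$ or $|x|\ge\epsilon$.*

Indeed, $r_1\le0$ and zero is attainable at every state. An optimal action must therefore have $r_1=0$.

*(E2) If $z\ge0$, it plays $J=0$, and $b=\operatorname{sign}y$ whenever $y\phi(z)\ne0$. For $z\in W_k$, the value is $(\gamma\sigma)^k|y|$.*

Indeed, the region $z\ge0$ is invariant. Playing $J=0$ and $b=0$ forever earns zero in the second part. Playing $J=1$ earns at most $(-2+\gamma)/(1-\gamma)<0$. The remaining claims follow from the choice of $\phi$.

*(E3) If $k$ is large, $z+\epsilon\in W_k$ and $|y|\le\epsilon/2$, it plays $J=1$ and moves $y$ to $\pm Y_k$, where $Y_k=\big(\gamma(\gamma\sigma)^k\big)^{1/(p-1)}$.*

Indeed, while $J=0$ the coordinate $z$ stays fixed and $r_2=0$. By (E2), first playing $J=1$ at time $t$ earns at most

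$$\gamma^t\max_{y'}\Big\{\gamma(\gamma\sigma)^k|y'|-\tfrac1p|y'|^p\Big\}.$$

The maximum is positive and is attained exactly at $y'=\pm Y_k$. These values are reachable at $t=0$ once $Y_k\le\epsilon/2$.

A demonstration starting as in (E3) has $z\in W_0$ at time $k+1$. At that time

$$|y|=\tau_k\triangleq\sigma^kY_k\asymp(\gamma\sigma^p)^{k/(p-1)},\qquad\text{and so}\qquad\gamma^k\tau_k\asymp\tau_k^\alpha.\tag{9}$$

**Step 3: a bad configuration.** Let $k$ be the least positive integer with $nk\tau_k^d\le1$. For large $n$, we have $k\asymp\log n$ and $nk\tau_k^d\asymp1$. Assume $H\ge k+2$. Write $\tau=\tau_k$ and $\eta=10\kappa\tau$.

Let $E$ be the set of states with

$$x\in[\epsilon/4,\epsilon/2],\qquad|y|\le\epsilon/4,\qquad|1/(z+\epsilon)-m-k|\le\tfrac18,$$

and all other coordinates in $[-\frac12,\frac12]$. Then $\rho(E)\asymp k^{-2}$. Fix $s_0\in E$. We define an event $\mathcal E_{12}$ by three conditions.

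*(a) The $x$ coordinate of $s_0-X_1$ is a number $e\in[\eta,2\eta]$, and its remaining coordinates have joint norm at most $\tau/(2k^2)$.*

For large $n$, (E1) and (E3) then apply at $X_1$. Let $s_1,\dots,s_{k+1}$ be the states obtained by applying the actions of demonstration 1 from $s_0$. Each has $x=e$ and $z>0$. For $t\le k$, the derivative of $g^t$ on $W_k$ is $(g^t(z)/z)^2\le k^2$. So, outside the $x$ coordinate, $s_t$ stays within $\tau/2$ of the state of demonstration 1 at time $t$. Consequently,

$$\operatorname{dist}(s_t,\mathcal D)\le3\eta\qquad(0\le t\le k+1).$$

Moreover, $s_{k+1}$ has $|y|\in[\tau/2,3\tau/2]$ and $|1/z-m|\le\frac18$.

*(b) The point $X_2$ is within $\tau/4$ of the reflection of $s_{k+1}$ in the hyperplane $y=0$.*

Then $\|X_2-s_{k+1}\|<4\tau$. Both points have $z\in W_0$, and their $y$ coordinates have opposite signs.

*(c) None of $X_3,\dots,X_n$ lies in any of the closed balls $B_t=B(s_t,3\kappa\eta)$, for $0\le t\le k+1$.*

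The $z$ coordinates of the centers are at least $ck^{-2}$ apart, which is much larger than $\eta$. For large $n$ the balls are therefore disjoint. They all lie in $\{|x|<\epsilon\}$. The ball $B_0$ misses $\{x=0\}$, and the others lie in $\{z>0\}$. By (E1), a data point in any of these balls is either some $X_i$ or has $x=0$.

**Step 4: the rollout on $\mathcal E_{12}$.** At $s_t$, a retrieval policy must select a point of $B_t$.

- At time $0$, the only data point in $B_0$ is $X_1$. The policy moves to $s_1$.
- At times $1\le t\le k$, the ball $B_t$ contains no $X_i$. The selected point has $x=0$ and $z>0$, so its action has $u=0$ and $J=0$. The policy moves to $s_{t+1}$.
- At time $k+1$, the selected point is within $4\kappa\tau<e$ of $s_{k+1}$, by (b). It cannot have $x=0$, so it is $X_2$.

At the last step, (E2) shows that the policy plays $b=-\operatorname{sign}y$, with regret $2|y|\ge\tau$. By (1) and (9), its loss from $s_0$ is at least $\gamma^{k+1}\tau\ge c\tau^\alpha$.

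**Step 5: the probability.** Condition (a) has probability at least $c\tau^dk^{-2(d-1)}$. Given $X_1$, conditions (b) and (c) are independent. Their probabilities are at least $c\tau^d$ and $(1-Ck\tau^d)^n\ge c$, respectively.

Define $\mathcal E_{ij}$ in the same way for each ordered pair $i\ne j$. These events are disjoint. Indeed, $X_i$ is the only initial state in $B_0$, it determines the balls, and $X_j$ is the only initial state in the last ball. Their union thus has probability at least

$$c\,n^2\tau^{2d}k^{-2(d-1)}\ge c\,k^{-2d}.$$

All constants are uniform over $s_0\in E$. Integrating over $E$ and using $\alpha/d\le1$ gives

$$\mathbb E\,\mathrm{Loss}(\pi)\ge c\,k^{-2d-2}(nk)^{-\alpha/d}\ge c\,n^{-\alpha/d}(\log n)^{-2d-3}.\qquad\square$$

### A.6 Proof of Theorem 4.1

**Statement:** The certificate (5) is valid, has mean $\tilde O(n^{-p/d})$, and yields the stated guarantee for Algorithm 1.

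*Proof.* *i)* Let $q$ be the return of the untruncated expert action sequence from $X$. Then $q(X)=V(X)$, $q\le V$, and $V^{\pi_{\rm rep}}(s)\ge q(s)-\varepsilon_H$. Lipschitz continuity gives $V(s)-q(s)\le2L_0\|s-X\|$.

By (6), $V\le\overline V$. Applying (2) at $X$ with $v=\pm(s-X)$ gives

$$q(s)\ge2V(X)-q(2X-s)-2M\|s-X\|^p\ge2V(X)-\overline V(2X-s)-2M\|s-X\|^p.$$

Together with $V(s)\le\overline V(s)$, this proves (i).

*ii)* The gap is bounded, so it suffices to work on the event (8) with $n$ large. Put $h=h_n$ and $\delta=5h$. States within $4h$ of the boundary of the convex set $\mathcal S$ have $\rho$-measure $O(h)$ and gap at most $2L_0h$. They contribute $O(h^2)$.

Take any other $s$, and let $s'\in\{s,2X-s\}$. For each unit vector $w$, some $X_i$ lies within $h$ of $s'+2hw\in\mathcal S$. This point satisfies $\|X_i-s'\|\le3h$ and $w\cdot(X_i-s')>0$. By the separating hyperplane theorem, $s'$ is a convex combination of points $X_i$ within $3h$ of it.

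These points are within $\delta$ of $s$. Applying (7) to each of them gives

$$\overline V(s')\le V(s)+\xi\cdot(s'-s)+\Theta(s,\delta)-2M\delta^p.$$

By (3), $V(X)\ge V(s)+\xi\cdot(X-s)-Mh^p$. When we substitute into (5), the affine terms cancel, leaving

$$\mathrm{Gap}(s)\le2\Theta(s,\delta)-4M\delta^p+4Mh^p\le2\Theta(s,5h).$$

Proposition 3.3(i) now proves (ii).

*iii)* If $\rho(\mathrm{Gap}>\varepsilon)>\beta$ in round $j$, the test passes with conditional probability at most $(1-\beta)^{m_j}\le\beta2^{-j}$. The probability of ever stopping in such a round is at most $\beta$.

By (ii) and Markov's inequality, the test in round $j$ fails with probability at most $Cm_j(j2^{-j})^{p/d}/\varepsilon$. This is at most $\beta$ for some $j$ with $2^j=\tilde O(\varepsilon^{-d/p})$. A union bound and (i) complete the proof. □

### A.7 Proof of Theorem 4.2

**Statement:** Every learner has worst-case expected loss at least $cn^{-p/d}$.

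*Proof.* We use the standard hypercube construction. Fix a cube in $\mathcal S$, disjoint from $\sigma\mathcal S$ if $\sigma<1$. Divide it into $\lceil(2n)^{1/d}\rceil^d$ cells of side $\delta\asymp n^{-1/d}$, with centers $c_j$. Let $\psi\ge0$ be a nonzero smooth function supported in $(-\frac12,\frac12)^d$. For independent uniform signs $\omega_j$, set

$$g_\omega(s)=\sum_j\omega_j\,\delta^p\psi\big((s-c_j)/\delta\big),\qquad r(s,a)=a\,g_\omega(s).$$

The first-order Taylor remainder of $g_\omega$ is at most $C\min\{\delta^{p-1}\|v\|,\delta^{p-2}\|v\|^2\}\le C\|v\|^p$. Scaling $\psi$ by a constant makes $\sup|r|,L_r,M_r\le1$.

The expert plays $\operatorname{sign}g_\omega$, with $\operatorname{sign}0=0$. Its value $\sum_t\gamma^t|g_\omega(\sigma^ts)|$ does not depend on the signs. A demonstration visits a cell only if it starts there. With probability at least $\frac12$, no demonstration starts in cell $j$, and the data are then independent of $\omega_j$.

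On that event, the learner's first action from a state $s$ in cell $j$ has expected regret $|g_\omega(s)|$. By (1), the expected loss averaged over $\omega$ is at least

$$\tfrac12\int|g_\omega|\,d\rho\ge c\,\delta^p\ge c\,n^{-p/d}.$$

Some choice of signs attains at least this average. □
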